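\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\bx}{\mathbf x}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\eps}{\varepsilon}

\title{Optimal Regret on All Overlapping Clusters\\ in Multi-User Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much $n$ users who face the same $k$ arms can gain from one another. Algorithms for clustering of bandits assume that the users in a cluster have equal, or nearly equal, reward parameters. We show that no such assumption is needed. The order of arrivals and all rewards may be arbitrary, provided they are fixed in advance. Given $\eps$, our algorithm LOCUS guarantees with high probability that \emph{every} set of users has regret at most $\eps$ per visit, plus $\tO((n+k)/\eps)$ in total, against every arm. With $\eps$ tuned to $r$, its regret over $T$ rounds against the best assignment of users to $r$ arms is $\tO(\sqrt{r(n+k)T})$, which is optimal up to logarithmic factors. Without assumptions on the rewards, the previous bound was $\tO(\sqrt{nkT})$, the cost of serving each user separately. On a fixed arm set, the result covers the overlapping $\gamma$-clusters of Ban and He for all $\gamma$ at once. Finally, if rewards may react to the learner's past actions, we prove that regret $\Omega(\sqrt{nkT})$ is unavoidable already for $r=2$.
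\end{abstract}

\section{Introduction}

A recommender system serves many users from a large catalogue, and a typical user visits too rarely to try more than a small part of it. If each of $n$ users is treated as a separate multi-armed bandit (MAB) with $k$ arms, the regret after $T$ rounds is of order $\sqrt{nkT}$ \cite{auer}. This says nothing until $T$ exceeds $nk$, the number of user--item pairs. To do better, the system must let what it learns from one user benefit the others.

Clustering of bandits \cite{club,sclub,demyst} does this by finding users with the same unknown parameter and pooling their data. Ban and He \cite{locb} pointed out that real users rarely have identical parameters, and that one user can belong to several communities. They introduced \emph{$\gamma$-clusters}, which are sets of users whose parameters are pairwise within distance $\gamma$ and which may overlap. Their algorithm LOCB grows such clusters around a few seeds, so that a round does not require comparing all users.

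Two questions remain. The first is whether overlapping clusters provably reduce regret. The bound stated for LOCB in dimension $d$ contains a term of order $d\sqrt{nT}$, which separate linear bandits already achieve \cite{oful}, and its authors attribute this dependence on $n$ to the overlap. The second is how much similarity collaboration really needs. Two listeners may share a favourite song and disagree about everything else. Their tastes may also change, at different times and in different directions. No parameter distance is small for such a pair, and pooling their data is misleading, yet each has something to tell the other. Sharing a good arm is not a transitive relation, so the groups that it defines overlap in an essential way.

In this paper we answer both questions for users who face a common set of arms. We drop the requirement that users in a cluster be similar, and ask for a regret guarantee on all $2^n$ sets of users at once. We propose an algorithm, LOCUS (LOcal Collaboration by Urn Sampling), with two modules. The Seeding module keeps one urn of arms for the whole population. Each user draws a few seed arms from the urn, tests them, and adds weight to those that do well. The Pulling module chooses among the seeds of the served user. Rewards of different users are never averaged. Our contributions are as follows.

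(1) \textbf{Problem Definition}: We formulate regret on all overlapping clusters, with arbitrary arrivals and rewards fixed in advance. The formulation contains exact clusters, $\gamma$-clusters and drifting preferences as special cases.

(2) \textbf{Algorithm}: LOCUS needs no knowledge of $\gamma$ or of the clusters. A round touches only the served user and the urn, and its cost depends on $n$ only through logarithms.

(3) \textbf{Theoretical Analysis}: We prove three theorems. The first bounds the regret of every set of users by $\eps$ per visit plus $\tO((n+k)/\eps)$. It gives total regret $\tO(\sqrt{r(n+k)T})$ against any assignment of users to $r$ arms. To our knowledge, rates of this form were known only for stochastic rewards under further structural assumptions. The second is the matching lower bound, which follows from a standard construction. The third shows that fixing the rewards in advance is necessary: against an adaptive adversary, collaboration gains at most a logarithmic factor.

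Section 2 reviews related work and Section 3 defines the problem. Section 4 describes LOCUS and Section 5 states its guarantees. All proofs are in the Appendix.

\section{Related Work}

Online clustering of bandits was introduced by Gentile et al.\ \cite{club} and extended in \cite{sclub,demyst}. These works assume stationary rewards, equal parameters inside a cluster, and a gap between clusters. Approximate similarity is treated in \cite{locb,ghosh,wang}, again for stationary rewards and in terms of a distance between parameters or mean rewards.

The closest rates come from work on a fixed arm set. There the users form $r$ hidden groups with identical mean rewards and arrive at random. Pal et al.\ \cite{pal} use matrix completion under regularity conditions. Lee et al.\ \cite{lee} call this model context-lumpable and obtain regret $\tO(\sqrt{r^3(n+k)T})$. Lu and Zhang \cite{luzhang} recently obtained the optimal regret for it, by an analysis that uses the equality of means within a group. Azizi et al.\ \cite{azizi} compete with a small set of arms, as we do, when stochastic tasks arrive one after another. They reach $\tO(\sqrt{r(n+k)T})$ if the optimal arm of each task is identifiable; their general bound has a term linear in the task length. Corollary~\ref{cor:r} needs neither equal means, identifiability, stationarity, nor any model of arrivals.

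For adversarial rewards, Awerbuch and Kleinberg \cite{ak} show that a large coalition of users with the same expected costs can learn quickly among dishonest users, with regret that grows faster than the square root of the horizon. Herbster et al.\ \cite{herbster} use a known social graph. Regret on a given family of overlapping groups is studied in \cite{blum,ling}. Running EXP4 \cite{auer} over all assignments of users to $r$ arms gives $O(\sqrt{kT(n\log r+r\log k)})$, which still contains the product $nk$.

Several ingredients of LOCUS are borrowed. Awerbuch et al.\ \cite{appt} spread good items by letting users try the favourites of random other users, for static and noiseless preferences. Our urn descends from this idea. Subsampling arms is standard for large arm sets \cite{berry} and for prediction with little memory \cite{peng}. We use the dyadic intervals of \cite{daniely}, and our tests resemble the checks used in non-stationary bandits \cite{adswitch}. Our single-user subroutine combines expert-dependent learning rates \cite{gaillard} with implicit exploration \cite{neu}, and its guarantee is of the asymmetric kind studied in \cite{lattimore}. Harmonic weights are familiar from proportional approval voting \cite{aziz}. The new step is to tie these weights to reward: a user's influence on the urn decreases only when that user has earned enough to compensate for it.

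\section{Problem Definition}

Let $N=\{1,\dots,n\}$ be the users and $[k]=\{1,\dots,k\}$ the arms, with $k\ge2$. Before play, the environment fixes users $i_1,\dots,i_T\in N$ and reward vectors $g_1,\dots,g_T\in[0,1]^k$. In round $t$ the learner sees $i_t$, pulls an arm $a_t$, and observes only $g_t(a_t)$. It knows $n$, $k$ and $T$. Random arrivals and rewards are covered by drawing them in advance and conditioning on them. An arm may also be a policy that maps the round's context to an item, so any finite class of policies fits this model.

\begin{definition}[Regret on a cluster]
For $\cN\subseteq N$ and $a\in[k]$, let
\[
R(\cN,a)=\sum_{t:\,i_t\in\cN}\bigl(g_t(a)-g_t(a_t)\bigr),
\qquad T_\cN=|\{t:i_t\in\cN\}|.
\]
\end{definition}

We write $T_i$ for $T_{\{i\}}$. Our first objective is to bound $R(\cN,a)$ for all pairs $(\cN,a)$ simultaneously. The second is to bound the regret against the best assignment of users to at most $r$ arms,
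\[
\mathbf R_T(r)=\max_{\phi:N\to[k],\ |\phi(N)|\le r}\ \sum_{t=1}^T\bigl(g_t(\phi(i_t))-g_t(a_t)\bigr).
\]
There are three difficulties.

(1) Averages carry no signal. An arm that is excellent for $\cN$ may be mediocre over the population. Nor can $\cN$ be recognized from the other arms, on which its members need not agree.

(2) The past cannot be sampled. When a user first hears of an arm, there is no way to learn how that arm would have served this user earlier.

(3) Decoys compete for attention. Many arms may each be good for a short time. If all of them are advertised to other users, they crowd out the arm that matters. If advertising is rationed, that arm may appear after the ration is spent.

\section{LOCUS: Local Collaboration by Urn Sampling}

The inputs are $\eps\in(0,1]$ and $\delta\in(0,1/2]$. Set
\[
L=\lceil 10\log_2(nkT/\delta)\rceil\ge20 .
\]
Let $\kappa$ be the largest power of two that is at most $\eps/4$, and let $\rho=\kappa/20$. Let $H$ be the smallest power of two that is at least $500L^4/\kappa$. The \emph{scales} are $s=1,2,4,\dots,s_{\max}$, where $s_{\max}$ is the smallest power of two that is at least $kL^3$. At scale $s$, a user tests $s$ arms at a time and looks for a gain of
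\[
h_s=sH .
\]

Each user has its own clock, which numbers its visits $1,2,\dots$. A \emph{block} is a set of visit numbers $\{j\ell,\dots,(j+1)\ell-1\}$, where $\ell\ge1$ is a power of two and $j\ge1$. Two blocks are nested or disjoint. When the user is clear, we identify visits with the rounds in which they occur.

\subsection{Seeding Module}

The \emph{urn} gives each arm a weight $v(a)$, initially $(n+k)/k$. A draw from the urn returns $a$ with probability proportional to $v(a)$ and leaves the urn unchanged. Each user $i$ also has a counter $m_{i,s}$ for each scale, initially $0$.

A \emph{trial} is a triple $\tau=(i,I,s)$ of a user, a block and a scale with $h_s\le|I|\le h_s/\kappa$. It opens just before the first visit of $I$ and closes just after the last. On opening, it makes $2s$ independent draws from the urn. The first $s$ are its \emph{incumbents} and the other $s$ are its \emph{challengers}. Repeated draws of an arm are treated as separate seeds.

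Challenger $j$ has a score $Y_{\tau,j}$, initially $0$, which the Pulling module updates. The score estimates how much more this challenger has earned during $I$ than the user's base learner, defined below. A challenger is \emph{stopped} once its score falls below $-(L+1)h_s$. When the trial closes, a challenger \emph{wins} if it is not stopped and its score is at least $3h_s/4$.

A trial with at least one winner is a \emph{success}. In that case we increase $m_{i,s}$ by one. We then add total weight $1/m_{i,s}$ to the urn, divided equally among the winners.

\subsection{Pulling Module}

The module is built from one subroutine, a \emph{ticket learner}. A ticket $e$ is active during one block, has a rate $\eta_e>0$, and recommends an arm or a distribution over arms at each visit. Its wealth $W_e$ starts at $1$. The learner's distribution over its active tickets is $p_e\propto\eta_eW_e$, and this induces a distribution over arms. When the learner is \emph{called}, it draws a ticket $f\sim p$, pulls an arm according to the recommendation of $f$, and observes the loss $y=1-g_t(a_t)$. It then updates every active ticket by
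\begin{equation}\label{eq:update}
W_e\leftarrow W_e\cdot\frac{1+\eta_e(y-2\rho)}{1+\eta_e\,y\,\one[e=f]/p_e}.
\end{equation}
Wealths do not change in the other rounds. A learner with no active ticket uses arm $1$.

Each user has two ticket learners.
\begin{itemize}
\item The \emph{base learner} has a ticket for each incumbent of each trial $(i,I,s)$. The ticket recommends that arm, is active on $I$, and has rate $36L/h_s$.
\item The \emph{top learner} has such a ticket for each challenger, which remains active even if the challenger is stopped. It also has a \emph{default ticket} for every block, with rate $\rho/(2L)$, which recommends the current distribution of the base learner.
\end{itemize}

In each round we draw a \emph{mode}, independently of everything else. With probability $1/3$ we call the base learner of the served user, and with probability $1/3$ its top learner. For each open trial $\tau=(i_t,I,s)$ and each $j\le s$ there are two \emph{probe} modes, each with probability
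\[
\lambda_\tau=400L|I|/h_s^2 .
\]
In the first we pull challenger $j$ and add $g_t(a_t)/\lambda_\tau$ to $Y_{\tau,j}$. In the second we pull an arm from the base learner's distribution and subtract $g_t(a_t)/\lambda_\tau$ from $Y_{\tau,j}$. With the remaining probability, and also in the probe modes of a stopped challenger, we pull from the base learner's distribution and record nothing.

\begin{algorithm}[t]
\caption{LOCUS}
\begin{algorithmic}[1]
\State $v(a)\leftarrow(n+k)/k$ for all $a$; \ $m_{i,s}\leftarrow0$ for all $i,s$
\For{$t=1,\dots,T$}
\State receive $i=i_t$, and let $u$ be the number of this visit
\For{each trial $(i,I,s)$ with $\min I=u$}
\State draw $s$ incumbents and $s$ challengers from the urn, and issue their tickets
\EndFor
\State issue a default ticket for each block that starts at $u$
\State draw the mode, pull $a_t$, and update the called learner or the probed score
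\State stop the probed challenger, if any, when its score is below $-(L+1)h_s$
\For{each trial $(i,I,s)$ with $\max I=u$, in a fixed order}
\If{it has $w\ge1$ winners}
\State $m_{i,s}\leftarrow m_{i,s}+1$
\State for each winner, add $1/(w\,m_{i,s})$ to the weight of its arm
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Selection of seeds.}
The incumbents set the bar. The base learner does nearly as well as the best of them, so only a few challengers can win any one trial. The factor $1/m_{i,s}$ limits the total weight that one user can add, which keeps the urn small. Decoys can make $m_{i,s}$ large and so silence the user. However, the top learner converts successes into extra reward, and a silenced user has therefore been paid. The top learner is kept separate from the base learner so that challengers do not affect the standard against which they are tested.

\paragraph{Cost of a round.}
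At visit $u$, an open trial has $sH\le|I|\le u$ and $s\le 2kL^3$. If the urn is stored in a binary tree of partial sums, the round takes $\tO(\min\{k,1+\eps u\})$ arithmetic operations.

\section{Theoretical Analysis}

We first state the guarantee on all clusters and the lemmas behind it. We then derive its consequences and give two lower bounds.

\begin{theorem}[Regret on every cluster]\label{thm:main}
Fix any users $i_1,\dots,i_T$ and rewards $g_1,\dots,g_T$. With probability at least $1-\delta$, LOCUS satisfies, for all $\cN\subseteq N$ and all $a\in[k]$,
\[
R(\cN,a)\le\eps\,T_\cN+\frac{10^7L^{14}}{\eps}\,\min\{n+k,\ k|\cN|\}.
\]
\end{theorem}

Separate learners would give the term $k|\cN|/\eps$, up to logarithms. The theorem retains this guarantee for small sets and caps it at $(n+k)/\eps$ for all sets. The set $\cN$ may be chosen after seeing the run. For example, let $k\le n$ and let every user visit $T/n$ times. For a suitable $\eps$, no set of $\alpha n$ users could have gained more than $\tO(\sqrt{T/(\alpha n)})$ per member by all pulling one arm. This is meaningful even when each user has far fewer than $k$ visits.

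The proof uses six lemmas. The first shows that the algorithm is well defined.

\begin{lemma}\label{lem:book}
There are at most $L$ scales and at most $L$ block lengths not exceeding $T$. Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $L$ blocks. In every round, the active rates of each ticket learner sum to at most $\rho$, and the probe modes have total probability at most $1/3$. The total weight of the urn never exceeds
\[
V=(n+k)L^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:ticket}
Consider one of the ticket learners, and suppose that it receives $M\le2^L$ tickets in total. Let $\Delta_t(e)$ be the mean of $g_t$ under the recommendation of $e$, minus its mean under the learner's distribution. With probability at least $1-(M+1)2^{-L}$, every ticket $e$ whose block $I$ is completed satisfies
\[
\sum_{t\in I}\Delta_t(e)\le\frac{9L}{\eta_e}+5\rho|I| .
\]
\end{lemma}

Let $\beta_t$ and $\beta'_t$ be the means of $g_t$ under the distributions of the base learner and the top learner of $i_t$. For a set $J$ of visits of user $i$, define the \emph{lead} of arm $a$ by
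\[
D_i(J,a)=\sum_{t\in J}\bigl(g_t(a)-\beta_t\bigr).
\]
Just before the mode of round $t$ is drawn, the conditional mean of $g_t(a_t)$ is
\begin{equation}\label{eq:mu}
\mu_t=\beta_t+\tfrac13(\beta'_t-\beta_t)+\sum_{(\tau,j)}\lambda_\tau\bigl(g_t(b_{\tau,j})-\beta_t\bigr).
\end{equation}
The sum ranges over the unstopped challengers in the open trials of $i_t$, and $b_{\tau,j}$ is the arm of challenger $j$ in trial $\tau$.

\begin{lemma}\label{lem:event}
There is an event $\cE$, of probability at least $1-\delta/2$, on which the following hold.
\begin{enumerate}
\item[(E1)] The bound of Lemma~\ref{lem:ticket} holds for all $2n$ learners.
\item[(E2)] In each trial $(i,I,s)$, the score of each challenger is within $h_s/8$ of its lead on the elapsed part of $I$. This holds after every visit, up to and including the one at which it is stopped.
\item[(E3)] In each completed trial $(i,I,s)$, fewer than $L$ challengers have a larger total reward on $I$ than every incumbent.
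\item[(E4)] If $s\,v(a)\ge LV$ when a trial of scale $s$ opens, then $a$ is one of its incumbents.
\item[(E5)] For each user $i$, $\sum_{t:i_t=i}\bigl(\mu_t-g_t(a_t)\bigr)\le\kappa T_i+L/\kappa$.
\end{enumerate}
\end{lemma}

From now on $m_{i,s}$ denotes the final value of the counter. The next lemma says that successes are paid for in reward.

\begin{lemma}\label{lem:pay}
On $\cE$, every trial has fewer than $L$ winners, and for every user $i$ and scale $s$,
\[
\sum_{t:i_t=i}\bigl(g_t(a_t)-\beta_t\bigr)\ge\frac{h_s\,m_{i,s}}{12L}-h_s-3\kappa T_i .
\]
\end{lemma}

We next locate the lead of a fixed arm in blocks on which a trial would detect it.

\begin{definition}[Critical block]
Fix an arm $a$ and a scale $s$. A block $I\subseteq[T_i]$ of user $i$ is \emph{heavy} if $|I|\le h_s/\kappa$ and $D_i(I,a)\ge h_s$. It is \emph{critical} if it is heavy and no block properly contained in it is heavy.
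\end{definition}

A heavy block has $|I|\ge h_s$, so $(i,I,s)$ is a completed trial. We call this trial critical if $I$ is critical. The critical blocks of one user are pairwise disjoint. Let $K_{i,s}(a)$ be their number.

\begin{lemma}\label{lem:critical}
For every user $i$, arm $a$ and scale $s$,
\[
D_i([T_i],a)\le\kappa T_i+Lh_s\bigl(1+K_{i,s}(a)\bigr).
\]
Moreover, on $\cE$, the arm $a$ is not an incumbent of any critical trial, and it wins every critical trial in which it is a challenger.
\end{lemma}

The last lemma is the only one that involves more than one user. It says that an arm cannot be critical, for many users, on a number of blocks comparable to their number of successes.

\begin{lemma}\label{lem:urn}
With probability at least $1-\delta$, the event $\cE$ holds and, for every arm $a$ and scale $s$,
\[
\sum_{i\in N}\frac{(K_{i,s}(a)-L)_+}{m_{i,s}+1}\le\frac{20L^3V}{s}.
\]
\end{lemma}

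Theorem~\ref{thm:main} follows by subtracting the gain in Lemma~\ref{lem:pay} from the lead in Lemma~\ref{lem:critical}, at a scale chosen for each user by Lemma~\ref{lem:urn}. It has the following consequences.

\begin{corollary}[Few arms]\label{cor:r}
For $\eps=\min\{1,L^7\sqrt{r(n+k)/T}\}$, with probability at least $1-\delta$,
\[
\mathbf R_T(r)=O\bigl(L^7\sqrt{r(n+k)T}\bigr).
\]
\end{corollary}

For the second consequence, consider the linear model of \cite{locb} with a fixed arm set. Arm $a$ has a vector $\bx_a\in\mathbb R^d$ and user $i$ has a parameter $\bth_i\in\mathbb R^d$, all of norm at most one. The reward is $\bth_{i_t}^\top\bx_{a_t}+\xi_t$ with independent Gaussian noise of variance $\sigma^2$, and arrivals do not depend on the learner's actions. A set $\cN$ is a $\gamma$-cluster if $\|\bth_i-\bth_j\|<\gamma$ for all $i,j\in\cN$.

\begin{corollary}[Overlapping $\gamma$-clusters]\label{cor:gamma}
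Let $B=1+\sigma\sqrt{2\ln(2T/\delta)}$. Clip rewards to $[-B,B]$, rescale them to $[0,1]$, and run LOCUS with parameter $\eps/(2B)$. With probability at least $1-2\delta$, for every $\gamma>0$ and every $\gamma$-cluster $\cN$,
\[
\sum_{t:i_t\in\cN}\Bigl(\max_a\bth_{i_t}^\top\bx_a-\bth_{i_t}^\top\bx_{a_t}\Bigr)
\le(2\gamma+\eps)T_\cN+O\Bigl(\frac{B^2L^{14}}{\eps}\min\{n+k,\,k|\cN|\}\Bigr).
\]
\end{corollary}

Here each user is compared with its own best arm. If $r$ such clusters cover $N$ and $\sigma=O(1)$, a suitable $\eps$ gives total regret $2\gamma T+\tO(\sqrt{r(n+k)T})$. This bound involves neither the dimension, nor a gap between clusters, nor an eigenvalue of the arm set. Note that \cite{locb} analyzes arms that are redrawn in every round. In that setting, Theorem~\ref{thm:main} applies to a given finite class of policies, with $k$ equal to its size.

Finally, we give the lower bounds.

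\begin{theorem}[Optimality]\label{thm:lower}
Let $2\le r\le\min\{n,k\}$ and $T\ge r(n+k)$. For every learner there are arrivals and rewards, fixed in advance, with
\[
\E\,\mathbf R_T(r)\ge\tfrac1{40}\sqrt{r(n+k)T}.
\]
\end{theorem}

Thus Corollary~\ref{cor:r} is optimal up to logarithms. Taking $r=2$ and $T$ a small multiple of $(n+k)/\eps^2$ shows the same for the term $(n+k)/\eps$ in Theorem~\ref{thm:main}, when $\eps$ is below a constant.

\begin{theorem}[Adaptive rewards]\label{thm:adaptive}
Let $T\ge nk$ be a multiple of $n$, and let the users arrive cyclically. There is a randomized environment, in which $g_t$ depends on the arms pulled before round $t$, such that every learner has
\[
\E\,\mathbf R_T(2)\ge\tfrac3{32}\sqrt{nkT}.
\]
\end{theorem}

One copy of EXP3.P \cite{auer} per user matches this bound up to logarithms. So for $r=2$ and $T\ge 2nk$, the minimax regret has order $\sqrt{(n+k)T}$ when rewards are fixed in advance and $\sqrt{nkT}$ when they are adaptive, up to logarithms. For a single user there is no such difference.

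\section{Conclusion}

Users who share a set of arms can collaborate at the optimal rate without being similar. LOCUS has small regret on every set of users against every arm, for arbitrary arrivals and rewards fixed in advance, and the last condition cannot be removed. The algorithm does this without identifying or outputting any cluster.

The results are theoretical, and we have not optimized the large constants and logarithmic factors. Two questions remain open. One is whether the rate of Corollary~\ref{cor:r} is attainable without knowing $r$. The other is whether, for linear rewards on a very large arm set, $k$ can be replaced by a polynomial in $d$ without increasing the cost per user.

\section{Appendix}

The arrivals are fixed, so the schedule of trials and tickets and the probabilities of the modes are deterministic. We repeatedly use Ville's inequality: a nonnegative supermartingale ever exceeds $z$ times its initial value with probability at most $1/z$.

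\medskip
The proof of \textbf{Lemma~\ref{lem:book}} is as follows.

\begin{proof}
The number of scales is at most $\log_2(2kL^3)+1\le L/10+3\log_2L+1\le L$, since $L\ge20$. In particular,
\begin{equation}\label{eq:log}
\log_2(kL^2)\le L .
\end{equation}
The number of block lengths is at most $\log_2T+1\le L/10$. The maximal blocks inside an interval partition it, and at most two of them have any given length. This gives at most $L$ blocks.

A user has at most one open trial for each scale and length, hence at most $L^2$ in all. A trial contributes total rate $s\cdot36L/h_s=36L/H$ to each learner, and $36L^3/H\le\rho/2$. The active default tickets contribute at most $\rho/2$. The probes of a trial have total probability
\[
2s\lambda_\tau=\frac{800L\,s|I|}{h_s^2}\le\frac{800L}{\kappa H},
\]
and $800L^3/(\kappa H)\le1/3$.

The urn starts with weight $n+k$. A pair $(i,s)$ has at most $\sum_{\ell\ge h_s}T_i/\ell\le T$ trials, where $\ell$ ranges over powers of two. It therefore adds weight at most $1+\ln T\le L-1$. The total is at most $n+k+nL(L-1)\le V$.
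\end{proof}

The proof of \textbf{Lemma~\ref{lem:ticket}} is as follows.

\begin{proof}
We have $\sum_e\eta_e\le\rho\le1/4$, where the sum is over active tickets. In particular all wealths stay positive.

First we bound the wealths from above. Consider a call and let $Z=\sum_e\eta_eW_e$, so that $\eta_eW_e=Zp_e$. By \eqref{eq:update}, the total wealth changes by
\[
Z\Bigl[y-2\rho-\bigl(1+\eta_f(y-2\rho)\bigr)\frac{p_fy}{p_f+\eta_fy}\Bigr].
\]
The fraction lies in $[0,1]$ and is at least $y-\eta_f/p_f$. The factor before it is at least $1-\rho$. So the change is at most $Z(\eta_f/p_f-\rho)$, whose mean over $f\sim p$ is $Z(\sum_e\eta_e-\rho)\le0$. Count future tickets at wealth $1$ and expired tickets at their last wealth. Then the total wealth is a nonnegative supermartingale that starts at $M$. With probability at least $1-2^{-L}$, no wealth ever exceeds $M2^L$.

Next we bound the wealth of a fixed ticket $e$ from below. Write $\eta=\eta_e$, and let $W'_e$ be its wealth after a call. Put $z=\eta(y-2\rho)$, so that $|z|\le\eta\le\rho$. Then
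\[
\frac1{1+z}\le1-z+2z^2\le1-\eta y+4\eta\rho\le1+\rho .
\]
It follows that
\[
\frac{W_e}{W'_e}\le1-\eta y+4\eta\rho+(1+\rho)\,\eta\,\frac{y\,\one[e=f]}{p_e}.
\]
Given a call, the mean of $y$ is the learner's mean loss, and the mean of $y\one[e=f]/p_e$ is the mean loss of $e$. The right-hand side thus has mean at most $1-\eta(\Delta_t(e)-5\rho)$. A call occurs with probability $1/3$, and $1-z\le\exp(-z)$. Hence
\[
\frac1{W_e}\exp\Bigl(\frac\eta3\sum_t\bigl(\Delta_t(e)-5\rho\bigr)\Bigr),
\]
with the sum over the elapsed part of $I$, is a nonnegative supermartingale that starts at $1$. With probability at least $1-2^{-L}$, it never exceeds $2^L$.

On the intersection of these $M+1$ events, every completed ticket satisfies
\[
\frac{\eta_e}3\sum_{t\in I}\bigl(\Delta_t(e)-5\rho\bigr)\le\ln(M2^{2L})\le3L. \qedhere
\]
\end{proof}

The proof of \textbf{Lemma~\ref{lem:event}} is as follows.

\begin{proof}
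User $i$ starts $\lfloor T_i/\ell\rfloor$ blocks of length $\ell$. It therefore has at most $2T_i$ default tickets and at most $\sum_s s\cdot2T_i/h_s\le2LT_i/H\le T_i$ challengers. So there are at most $T$ challengers, $T$ incumbents and $T$ trials in all.

(E1) There are at most $4T\le2^L$ tickets in all. By Lemma~\ref{lem:ticket}, (E1) fails with probability at most $(4T+2n)2^{-L}$.

(E2) Fix a challenger, with arm $b$, and write $\lambda=\lambda_\tau$ and $h=h_s$. Until it is stopped, the increment of its score has conditional mean $g_t(b)-\beta_t$, absolute value at most $1/\lambda$, and second moment at most $2/\lambda$. So the score minus the lead, frozen at stopping, is a martingale. Its increments are at most $c=2/\lambda$ in absolute value, and its total conditional variance is at most $\nu=2|I|/\lambda$. By Freedman's inequality \cite{freedman}, such a martingale ever reaches absolute value $z$ with probability at most $2\exp(-z^2/(2\nu+2cz/3))$. Take $z=h/8$. Since $h\le|I|$, the denominator is at most $5|I|/\lambda$, and the probability is at most
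\[
2\exp\Bigl(-\frac{\lambda h^2}{320|I|}\Bigr)\le2\cdot2^{-L}.
\]

(E3) Given the past, the $2s$ draws of a trial are independent and identically distributed. The totals $\sum_{t\in I}g_t(a)$ are fixed numbers. Sort the draws by decreasing total, breaking ties at random. If $L$ challengers beat every incumbent, then $s\ge L$ and the first $L$ places are all held by challengers. By exchangeability this has probability $\binom sL/\binom{2s}L\le2^{-L}$.

(E4) For a given trial and arm with $s\,v(a)\ge LV$, the incumbents miss $a$ with probability at most $(1-v(a)/V)^s\le2^{-L}$.

(E5) By the Azuma--Hoeffding inequality, the sum exceeds $\sqrt{2T_iL}$ with probability at most $2^{-L}$. Also $\sqrt{2T_iL}\le\kappa T_i+L/\kappa$.

The total failure probability is at most $(7T+kT+3n)2^{-L}\le11nkT\,2^{-L}\le\delta/2$.
\end{proof}

The proof of \textbf{Lemma~\ref{lem:pay}} is as follows.

\begin{proof}
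Work on $\cE$ and consider a completed trial $(i,I,s)$. Its tickets have $9L/\eta_e=h_s/4$, and $5\rho|I|\le h_s/4$. By (E1),
\begin{equation}\label{eq:inc}
D_i(I,b)\le h_s/2\qquad\text{for every incumbent }b .
\end{equation}
By (E2), every winner has lead at least $5h_s/8$ on $I$. So it has a larger total reward on $I$ than every incumbent. By (E3) there are fewer than $L$ winners.

Now fix $i$ and $s$. We bound the last two terms of \eqref{eq:mu}, summed over the visits of $i$.

\emph{The top learner.} Some block length accounts for $m\ge m_{i,s}/L$ of the successes at scale $s$. These $m$ blocks are disjoint. On each such block $I$, apply (E1) to the top learner's ticket for a winner:
\[
\sum_{t\in I}(\beta'_t-\beta_t)\ge\frac{5h_s}8-\frac{h_s}4-5\rho|I| .
\]
The remaining visits form at most $m+1$ intervals. Each such interval $J$ is a disjoint union of at most $L$ blocks. Applying (E1) to their default tickets gives
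\[
\sum_{t\in J}(\beta'_t-\beta_t)\ge-\frac{18L^3}{\rho}-5\rho|J|\ge-\frac{h_s}8-5\rho|J| ,
\]
because $18L^3/\rho=360L^3/\kappa\le H/8$. Adding these bounds,
\begin{equation}\label{eq:top}
\sum_{t:i_t=i}(\beta'_t-\beta_t)\ge\frac{h_sm_{i,s}}{4L}-\frac{h_s}8-\frac{\kappa T_i}4 .
\end{equation}

\emph{The probes.} Consider a challenger in any trial $\tau=(i,I,s')$, completed or not, and write $h=h_{s'}$. While it is unstopped, its lead is at least $-(L+1)h-h/8$ by (E2). The visit at which it is stopped lowers the lead by at most $1$. So its total contribution to \eqref{eq:mu} is at least $-\lambda_\tau(L+2)h$. The $s'$ challengers of $\tau$ together contribute at least
\[
-\frac{400L(L+2)|I|}{H}\ge-\frac{440L^2|I|}{H}.
\]
For each scale and length $\ell$, the blocks that are started have total length $\ell\lfloor T_i/\ell\rfloor\le T_i$. Hence all probes of user $i$ contribute at least $-440L^4T_i/H\ge-\kappa T_i$.

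Combining this with \eqref{eq:mu}, \eqref{eq:top} and (E5),
\[
\sum_{t:i_t=i}\bigl(g_t(a_t)-\beta_t\bigr)\ge\frac{h_sm_{i,s}}{12L}-\frac{h_s}{24}-\frac{\kappa T_i}{12}-2\kappa T_i-\frac L\kappa .
\]
The claim follows since $L/\kappa\le h_s/2$.
\end{proof}

The proof of \textbf{Lemma~\ref{lem:critical}} is as follows.

\begin{proof}
Partition $[T_i]$ into maximal blocks of length at most $h_s/\kappa$. At most $\kappa T_i/h_s$ parts have length $h_s/\kappa$, and at most two have each smaller length. So there are at most $\kappa T_i/h_s+L$ parts.

As long as some part contains a critical block, split that part into its two halves. This is possible because critical blocks have length at least $h_s\ge2$. A critical block lies in at most $L$ blocks inside $[T_i]$, so there are at most $LK_{i,s}(a)$ splits. Each split adds one part. At the end no part is heavy, since every heavy block contains a critical one. Each part therefore has lead less than $h_s$, and summing over the parts gives the first claim.

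Now work on $\cE$ and let $I$ be critical. By \eqref{eq:inc}, $a$ is not an incumbent of $(i,I,s)$. Every proper suffix of $I$ is a disjoint union of at most $L$ blocks properly contained in $I$, so its lead is at most $Lh_s$. Every prefix of $I$ therefore has lead at least $h_s-Lh_s$. If $a$ is a challenger, (E2) shows that its score stays at least $-(L-1)h_s-h_s/8$, so it is never stopped. Its final score is at least $7h_s/8$, so it wins.
\end{proof}

The proof of \textbf{Lemma~\ref{lem:urn}} is as follows.

\begin{proof}
We first show that the challengers of a trial can be revealed when it closes. Generate the algorithm's randomness from the following mutually independent variables:
\begin{itemize}
\item the modes of all rounds;
\item for each round, a variable that supplies the random choices made when the mode is not a probe;
\item for each trial, a variable that turns the urn into its incumbents;
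\item for each trial $\tau$, a variable $\omega_\tau$ that turns the urn into its challengers and supplies the random choices made in its probe modes.
\end{itemize}
Let $\tau_1,\tau_2,\dots$ be the completed trials in their order of closing, which is deterministic. Let $\cF_j$ be generated by all variables of the first three kinds and by $\omega_{\tau_1},\dots,\omega_{\tau_j}$.

A base learner uses only its incumbents and the rewards from its own calls. The urn and the counters change only at closings. The winners of $\tau$ are determined by $\omega_\tau$, the urn at its opening, the modes, the base learner's distributions during the trial, and the fixed rewards. Top learners affect none of these. By induction over time, the history of the urn, the counters and the base learners up to just before $\tau_j$ closes is $\cF_{j-1}$-measurable. The variable $\omega_{\tau_j}$ is independent of $\cF_{j-1}$. So, given $\cF_{j-1}$, the challengers of $\tau_j$ are independent draws from the urn as it was when $\tau_j$ opened.

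Fix $a$ and $s$. For a completed trial $\tau=(i,I,s)$, let $v_\tau$ be the weight of $a$ at its opening. Let $m_\tau\le m_{i,s}$ be the value of the counter just before it closes. Call $\tau$ \emph{fresh} if it is critical and the weight of $a$ just before it closes is less than $2v_\tau$. Whether $\tau_j$ is fresh is $\cF_{j-1}$-measurable.

The weight of $a$ never decreases, and over the whole run it grows by a factor of at most $Vk/(n+k)=kL^2$. The critical trials of one user are disjoint in time, and the weight at least doubles during each one that is not fresh. By \eqref{eq:log}, user $i$ has at least $(K_{i,s}(a)-L)_+$ fresh trials.

For trials of scale $s$ define
\[
Z_\tau=\frac{\one[\tau\text{ is fresh}]\;\one[a\text{ is a challenger of }\tau]}{v_\tau\,(m_\tau+1)},
\]
and let $Z_\tau=0$ for the other trials. Since $v_\tau\ge1$, we have $Z_\tau\in[0,1]$. Let $\bar Z_{\tau_j}=\E[Z_{\tau_j}\mid\cF_{j-1}]$. On $[0,1]$ we have $\exp(-z)\le1-z/2$. So $\exp(\sum_{l\le j}(\bar Z_{\tau_l}/2-Z_{\tau_l}))$ is a supermartingale, and with probability at least $1-2^{-L}$,
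\begin{equation}\label{eq:mart}
\sum_\tau\bar Z_\tau\le2\sum_\tau Z_\tau+2L .
\end{equation}
Since $kL2^{-L}\le\delta/2$, with probability at least $1-\delta$ both $\cE$ and \eqref{eq:mart} hold, for all $a$ and $s$. We now work on this event.

\emph{Upper bound.} If $Z_\tau>0$, then $a$ wins $\tau$ by Lemma~\ref{lem:critical}, and there are fewer than $L$ winners by Lemma~\ref{lem:pay}. So the weight of $a$ increases by at least $1/(L(m_\tau+1))$ from a value below $2v_\tau$. Its natural logarithm increases by at least $\ln(1+Z_\tau/(2L))\ge Z_\tau/(4L)$. The total increase of the logarithm is at most $L$, by \eqref{eq:log}. Hence $\sum_\tau Z_\tau\le4L^2$, and \eqref{eq:mart} gives $\sum_\tau\bar Z_\tau\le10L^2$.

\emph{Lower bound.} Let $\tau$ be fresh. By Lemma~\ref{lem:critical}, $a$ is not an incumbent of $\tau$, so $sv_\tau<LV$ by (E4). For $0\le z\le L$, concavity gives $1-\exp(-z)\ge z/(2L)$. The conditional probability that $a$ is a challenger is therefore at least $1-\exp(-sv_\tau/V)\ge sv_\tau/(2LV)$. Thus
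\[
\bar Z_\tau\ge\frac{s}{2LV\,(m_{i,s}+1)} .
\]
Summing over the fresh trials and comparing with the upper bound proves the lemma.
\end{proof}

The proof of \textbf{Theorem~\ref{thm:main}} is as follows.

\begin{proof}
Work on the event of Lemma~\ref{lem:urn} and fix an arm $a$. By Lemmas~\ref{lem:pay} and \ref{lem:critical}, for every user $i$ and scale $s$,
\begin{equation}\label{eq:user}
R(\{i\},a)\le4\kappa T_i+h_s\Bigl(L+1+LK_{i,s}(a)-\frac{m_{i,s}}{12L}\Bigr).
\end{equation}
Call user $i$ \emph{exceptional at scale $s$} if
\[
K_{i,s}(a)-L>\frac{m_{i,s}+1}{12L^2}.
\]
By Lemma~\ref{lem:urn}, at most $240L^5V/s=240L^7(n+k)/s$ users are exceptional at scale $s$. If $i$ is not exceptional at scale $s$, then \eqref{eq:user} gives
\begin{equation}\label{eq:good}
R(\{i\},a)\le4\kappa T_i+h_s(L^2+L+2)\le\eps T_i+2L^2Hs .
\end{equation}

At the largest scale, $s_{\max}v(a)\ge kL^3(n+k)/k=LV$ at all times. By (E4) and Lemma~\ref{lem:critical} there are no critical trials at this scale, so no user is exceptional. Let $s(i)$ be the smallest scale at which $i$ is not exceptional. If $s(i)>1$, then $i$ is exceptional at scale $s(i)/2$. Therefore
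\[
\sum_{i\in N}s(i)\le n+\sum_s2s\cdot\frac{240L^7(n+k)}s\le481L^8(n+k).
\]
Also $s(i)\le2kL^3$ for every $i$. So for every $\cN\subseteq N$,
\[
\sum_{i\in\cN}s(i)\le481L^8\min\{n+k,\ k|\cN|\}.
\]
Sum \eqref{eq:good} over $i\in\cN$ with $s=s(i)$. Since $H\le1000L^4/\kappa\le8000L^4/\eps$ and $2\cdot8000\cdot481<10^7$, the theorem follows.
\end{proof}

The proofs of \textbf{Corollaries~\ref{cor:r} and \ref{cor:gamma}} are as follows.

\begin{proof}
For an assignment $\phi$ with at most $r$ values, apply Theorem~\ref{thm:main} to the pairs $(\phi^{-1}(a),a)$ with $a\in\phi(N)$. Adding the bounds gives $\mathbf R_T(r)\le\eps T+10^7L^{14}r(n+k)/\eps$. This proves Corollary~\ref{cor:r} when $\eps<1$. When $\eps=1$, it follows from $\mathbf R_T(r)\le T$.

For Corollary~\ref{cor:gamma}, with probability at least $1-\delta$ we have $|\xi_t|\le B-1$ for all $t$, and then no reward is clipped. Condition on the arrivals and the noise, and apply Theorem~\ref{thm:main}. The noise cancels in $g_t(a)-g_t(a_t)$. Multiplying by $2B$, we get for all $\cN$ and $a$
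\[
\sum_{t:i_t\in\cN}\bth_{i_t}^\top(\bx_a-\bx_{a_t})\le\eps T_\cN+\frac{4\cdot10^7B^2L^{14}}\eps\min\{n+k,\ k|\cN|\}.
\]
Let $\cN$ be a nonempty $\gamma$-cluster, and let $a$ be the best arm of some $j\in\cN$. For every $i\in\cN$ and every arm $b$,
\[
\bth_i^\top(\bx_b-\bx_a)\le(\bth_i-\bth_j)^\top(\bx_b-\bx_a)\le2\gamma .
\]
Adding this inequality over the rounds of $\cN$, with $b$ the best arm of $i_t$, completes the proof.
\end{proof}

The proof of \textbf{Theorem~\ref{thm:lower}} is as follows.

\begin{proof}
We use \cite[Theorem 5.1]{auer}: for $q\ge2$ arms and $u$ rounds, there is a distribution over reward sequences on which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{qu},u\}$ against the best fixed arm. We give independent copies of such an instance to different users. Conditioned on the rewards of the other users, the learner is a single-user algorithm, so the regrets add. Leftover rounds have reward zero.

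First, give each of the $n$ users $\lfloor T/n\rfloor\ge r$ rounds of the instance on arms $1,\dots,r$, with reward zero on the other arms. Pulling one of those is no better than pulling arm $1$ and ignoring the result. The users' best arms form an assignment with at most $r$ values, so the expected regret is at least $\frac1{20}\sqrt{rnT/2}$.

Second, give each of $r$ users $\lfloor T/r\rfloor\ge k$ rounds of the instance on all $k$ arms. The expected regret is at least $\frac1{20}\sqrt{rkT/2}$.

The larger of the two bounds is at least $\frac1{40}\sqrt{r(n+k)T}$, and some fixed reward sequence attains the average.
\end{proof}

The proof of \textbf{Theorem~\ref{thm:adaptive}} is as follows.

\begin{proof}
Let $u=T/n\ge k$ and $\Delta=\frac12\sqrt{k/u}\le\frac12$. The environment draws a uniform arm $a^*$ and independent uniform bits $z_1,\dots,z_n$. For each user $i$ and arm $a$, define a number $\pi_{i,a}$ from the learner's history. It starts at $1/2$. Whenever $a$ is pulled for $i$ with reward $y\in\{0,1\}$, it is updated by
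\begin{equation}\label{eq:bayes}
\pi\leftarrow\pi+2\Delta\,\pi(1-\pi)(2y-1).
\end{equation}
In a round of user $i$, arm $a^*$ has a Bernoulli reward with mean $\frac12+\Delta(z_i-\pi_{i,a^*})$. Every other arm has a Bernoulli reward with mean $\frac12$.

We claim that, given $a^*$ and the learner's history and coins, the bits $z_i$ are independent with means $\pi_{i,a^*}$. This is true initially. If it is true before a round, then the observed reward has conditional mean $\frac12$, whichever arm is pulled. A pull of another arm than $a^*$ does not change the posterior. After a pull of $a^*$ for user $i$, Bayes' rule changes only the law of $z_i$, whose mean becomes
\[
2\pi\Bigl(\tfrac12+\Delta(1-\pi)(2y-1)\Bigr).
\]
This is \eqref{eq:bayes}, and the claim follows by induction.

Hence the observed rewards are fair coin flips for every value of $a^*$. The learner's expected total reward is $T/2$, and its history is independent of $a^*$. In particular, it pulls $a^*$ for user $i$ exactly $u/k$ times in expectation. The process $\pi=\pi_{i,a^*}$ is a martingale that moves only at these pulls, by at most $\Delta/2$. So at every time
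\[
\E[\pi(1-\pi)]=\frac14-\E\Bigl(\pi-\frac12\Bigr)^2\ge\frac14-\frac{\Delta^2u}{4k}=\frac3{16}.
\]

Let $\phi(i)=a^*$ if $z_i=1$, and let $\phi(i)$ be the smallest arm different from $a^*$ otherwise. This assignment has at most two values. In each round of user $i$, its expected reward is
\[
\tfrac12+\Delta\,\E[z_i(1-\pi)]=\tfrac12+\Delta\,\E[\pi(1-\pi)]\ge\tfrac12+\tfrac3{16}\Delta .
\]
Therefore $\E\,\mathbf R_T(2)\ge\frac3{16}\Delta T=\frac3{32}\sqrt{nkT}$.
\end{proof}

\end{document}
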